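\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}^{\psi}_T}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{The Price of Comparator Adaptivity under General Switching Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an unconstrained domain, an online learner that does not know the size of the comparator pays a root-logarithmic factor in its regret. This remains true when switching is charged by a norm. We ask what the price is when a move of length $\delta$ costs $\psi(\delta)$, and determine the optimal loss-regret trade-off, up to absolute constants, for every increasing $\psi$. The norm turns out to be a critical case. For $\psi(\delta)=\lambda\delta^p$, the price is polynomial when $p<1$. When $p>1$, the switching term carries no logarithm, and we give an anytime algorithm that attains its exact leading constant.
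\end{abstract}

\section{Introduction}

\emph{Online Linear Optimization} (OLO) is a repeated game. In round $t$, a learner picks $x_t\in\R^d$, an adversary answers with a gradient $g_t$ of norm at most one, and the learner loses $\inner{g_t}{x_t}$. Its regret against a comparator $u$ is $\sum_{t=1}^T\inner{g_t}{x_t-u}$. If $\|u\|$ is known, gradient descent keeps the regret below $\|u\|\sqrt T$.

A \emph{comparator adaptive} algorithm is only given a \emph{loss budget} $\eps$, which its regret against the origin must not exceed. Apart from the trivial bound $\eps+\|u\|T$, the best it can guarantee is of order
\[
\eps+\|u\|\sqrt{T\log\big(1+\|u\|\sqrt T/\eps\big)}
\]
\cite{SM12,Ora13,MO14}. The root-logarithmic factor is the price of adaptivity.

Zhang, Cutkosky and Paschalidis \cite{ZCP22c} added the switching cost $\lambda\|x_{t+1}-x_t\|$ and absorbed it by rescaling the argument of a potential function. In effect, $T$ becomes $(1+\lambda)T$ and the price stays the same. One scaling factor suffices because a norm, like a linear loss, is homogeneous of degree one. The learner faces the same problem whether its prediction has size $1$ or $10^6$.

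The other two switching costs named in \cite{ZCP22c}, the indicator and the squared norm, lack this property. So do minimum commissions, market impact and rate limits. This matters especially for comparator adaptive algorithms, whose predictions pass through many scales. Their first steps are tiny, which is ruinous under a fixed fee. Their later steps can be exponentially large, which is ruinous under a squared cost. We therefore ask:
\begin{center}
\emph{What is the price of comparator adaptivity when a move of length $\delta$ costs $\psi(\delta)$?}
\end{center}

\subsection{Contribution}

We answer this question for every increasing $\psi$, with no assumption of convexity, continuity or growth.

\begin{enumerate}
\item Up to constants, the cost matters only through its \emph{effective weight}
\begin{equation}\label{eq:Lambda}
\Lambda(r):=\inf_{0<\delta\le r}\frac{r+\psi(\delta)}{\delta},\qquad r>0.
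\end{equation}
Let $\rho(U)$ be the positive solution of
\begin{equation}\label{eq:rho}
\rho^2=U^2\,T\int_\eps^{\eps+\rho}\Lambda\Big(\frac wT\Big)\frac{dw}{w}.
\end{equation}
One algorithm has regret, including switching costs, at most $\eps+O(\rho(\|u\|))$ for all $u$. No algorithm with loss budget $\eps$ improves on this at any single $u$, apart from an absolute constant, the additive $\eps$ and the trivial bound (Section~\ref{sec:general}).

\item For $\psi(\delta)=\lambda\delta^p$, there is a phase transition at $p=1$. The price of adaptivity in the switching term is polynomial for $p<1$, root-logarithmic for $p=1$, and constant for $p>1$ (Corollary~\ref{cor:power}).

\item For $p>1$, we find that constant exactly. An anytime algorithm attains the switching term
\[
\min_{\eta>0}\Big\{\frac{p+1}{p-1}\cdot\frac{\|u\|^2}{2\eta}+\lambda T\eta^p\Big\}.
\]
This is the corresponding term for gradient descent tuned in hindsight, with $\|u\|^2$ inflated by $\frac{p+1}{p-1}$. No smaller factor is possible (Section~\ref{sec:super}).
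\end{enumerate}

Technically, both the upper and the lower bounds use a reference trajectory whose learning rate depends on its distance from the origin. The learner follows it in moves of a suitable length, and the adversary drives it away from the learner. The effective weight changes so slowly along the trajectory that both arguments can be amortized over all scales without losing a logarithm.

\subsection{Related work}

\paragraph{Comparator adaptive online learning}
Without switching costs, optimal algorithms have been obtained from potentials \cite{MO14,ZCP22b,ZYCP24}, coin betting \cite{OP16,CO18} and mirror descent \cite{JC22}. Like \cite{JC22}, we use radial regularizers, and we pay for instability with a penalty that grows with the prediction.

Norm switching costs were introduced to this setting in \cite{ZCP22a}, and \cite{ZCP22c} obtained the optimal rate. The strongest extension we know of is due to Qiu et al.\ \cite{QJEZ26}, who handle time-varying weights and dynamic regret; see \cite{JEQZ26} for strongly adaptive regret. In all these works the cost of a move is proportional to its length. We know of no earlier comparator adaptive analysis of a fixed fee or a squared cost on an unbounded domain.

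\paragraph{Switching cost}
On bounded domains, powers $1\le p\le2$ do not change the order of the regret in $T$ \cite{Zhao19}. Indicator costs and switching budgets are studied in \cite{AT18,CYLK20,SK21,MI26}. These problems have a known scale, so our question does not arise in them. Our adversary extends an idea of Chen et al.\ \cite{CYLK20}, who choose the sign of the gradient by comparing $x_t$ with a multiple of the gradient sum. Balancing the cost of a move against the cost of lagging behind is the lot-size argument of inventory theory \cite{Har13}.

\paragraph{Continuous-time approach}
The potential in \cite{ZCP22c} solves a backward heat equation. Azimzadeh and Bayraktar \cite{AB26} derive continuum limits for experts with a charge per switch. In finance, scaling limits of super-replication prices are known for proportional \cite{Kus95}, convex \cite{BDG16} and fixed \cite{BD19} transaction costs. These limits fix one payoff and rescale the cost with the horizon. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold at every horizon, uniformly over the cost and the comparator.

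\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, and $S_t:=-\sum_{i\le t}g_i$. Monotonicity is meant in the weak sense. We write $a\asymp_p b$ if $a/b$ lies between two positive constants depending only on $p$. Primes denote derivatives in space, and dots denote derivatives along a path.

\section{OLO with general switching cost}\label{sec:general}

\subsection{The unconstrained setting}

Let $\psi:[0,\infty)\to[0,\infty]$ be increasing, with $\psi(0)=0$ and $\psi(\delta)<\infty$ for some $\delta>0$. As in \cite{ZCP22c}, the gradient $g_t$ may depend on $x_1,\dots,x_t$. Guarantees must hold on every run, so we may assume that the learner is deterministic. We take $\|g_t\|\le1$; a Lipschitz constant $G$ is handled by dividing the losses and $\psi$ by $G$. The augmented regret is
\[
\reg(u):=\sum_{t=1}^T\inner{g_t}{x_t-u}+\sum_{t=1}^{T-1}\psi_t,\qquad \psi_t:=\psi(\|x_{t+1}-x_t\|).
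\]
An algorithm has loss budget $\eps>0$ if $\reg(0)\le\eps$ against every adversary. In this section $T$ is known. Equation~\eqref{eq:rho} has a unique positive solution for each $U>0$ (Lemma~\ref{lem:rho}), and we set $\rho(0)=0$.

To interpret \eqref{eq:Lambda}, suppose that the learner may spend about $r$ per round on following a moving target. It cannot lag by more than $r$, so its moves have length $\delta\le r$. It can afford one such move every $1+\psi(\delta)/r$ rounds. Its top speed is therefore $r/\Lambda(r)$. For the norm cost, $\Lambda\equiv1+\lambda$.

\subsection{Scale-dependent regularizer}

Let $\varphi:[0,\infty)\to(0,\infty)$ solve
\begin{equation}\label{eq:ode}
\varphi\,\varphi''=\frac{\Lambda(\varphi)}{T},\qquad\varphi(0)=\frac{\eps}{4T},\qquad\varphi'(0)=0.
\end{equation}
This function has two roles in Algorithm~\ref{alg:main}. It is the regularizer of a \emph{Follow the Regularized Leader} (FTRL) reference $y_t$. Its value $r_t=\varphi(\|y_t\|)$ is also the amount the learner may spend in round $t$ on following that reference.

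\begin{algorithm}[ht]
\caption{Unconstrained OLO with switching cost $\psi$.\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE The cost $\psi$, the horizon $T$ and the loss budget $\eps$. Set $x_1=y_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Predict $x_t$ and receive $g_t$.
\STATE Let $y_{t+1}=\argmin_x\{4(T+t)\varphi(\|x\|)-\inner{S_t}{x}\}$ and $r_{t+1}=\varphi(\|y_{t+1}\|)$.
\STATE Pick $\delta_{t+1}\in(0,r_{t+1}]$ with $r_{t+1}+\psi(\delta_{t+1})\le2\Lambda(r_{t+1})\delta_{t+1}$.
\STATE If $\|y_{t+1}-x_t\|\ge\delta_{t+1}$, obtain $x_{t+1}$ by moving $x_t$ exactly $\delta_{t+1}$ towards $y_{t+1}$. Otherwise let $x_{t+1}=x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The reference is parallel to $S_t$, so Lines 3 and 4 are scalar problems.

\subsection{Optimal loss-regret trade-off}

\begin{theorem}\label{thm:upper}
For all $u\in\R^d$, Algorithm~\ref{alg:main} guarantees
\[
\reg(u)\le\eps+\min\{256\,\rho(\|u\|),\ \|u\|T\}.
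\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every algorithm with loss budget $\eps$ and every $u\in\R^d$,
\[
\max\Big\{\eps,\ \sup_{\text{adversaries}}\reg(u)\Big\}\ge\frac{\min\{\rho(\|u\|),\ \|u\|T\}}{20000}.
\]
\end{theorem}

We have not optimized the constants. They do not depend on $\psi$, $d$, $T$, $\eps$ or $u$. Thus, up to constants, the loss budget is the only choice to be made: once it is fixed, one algorithm is optimal at all comparators.

\begin{corollary}\label{cor:power}
Let $\psi(\delta)=\lambda\delta^p$ for $\delta>0$, with $\lambda>0$ and $p\ge0$. Then
\[
\eps+\rho(U)\asymp_p\eps+U\sqrt{T\log\Big(1+\frac{U\sqrt T}{\eps}\Big)}+
\begin{cases}
U\sqrt{\lambda T}\,(T/\eps)^{\frac{1-p}2},&0\le p<1,\\[3pt]
U\sqrt{\lambda T\log\big(1+U\sqrt{\lambda T}/\eps\big)},&p=1,\\[3pt]
(\lambda T)^{\frac1{p+1}}\,U^{\frac{2p}{p+1}},&p>1.
\end{cases}
\]
For a rate limit $\nu$, meaning $\psi=0$ on $[0,\nu]$ and $\psi=\infty$ beyond, the last term is $U^2/\nu$.
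\end{corollary}

The three regimes compare as follows with a learner that knows $U$.
\begin{enumerate}
\item For $p<1$, knowing $U$ lets one balance the first and last terms at $\eps_*=(\lambda U^2T^{2-p})^{1/(3-p)}$. A smaller budget multiplies the last term by $(\eps_*/\eps)^{(1-p)/2}$, a polynomial price. Under a fixed fee ($p=0$), a constant loss budget forces \emph{linear} regret at every fixed $u\ne0$. A budget of order $\sqrt T$, as in \cite{ZCP22c}, gives $\Theta(T^{3/4})$.
\item For $p=1$, we recover the rate of \cite{ZCP22c}. The logarithm appears because all scales contribute equally to the integral in \eqref{eq:rho}.
\item For $p>1$, the last term does not involve $\eps$, so knowing $U$ improves it by at most a constant. For example, the squared cost does not change the order of the regret for any $\|u\|\le\sqrt T/\lambda$.
\end{enumerate}

\paragraph{Proof sketch of Theorem~\ref{thm:upper}}
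Write $\Lambda_t=\Lambda(r_t)$, $m_t=\|y_{t+1}-y_t\|$ and $e_t=\|y_t-x_t\|$. The first lemma says that the reference respects the top speed. It also says that $\Lambda_t$ changes by an \emph{additive} constant per round, however large it is.

\begin{lemma}\label{lem:slow}
For all $t\le T$, we have $m_t\le0.42\,r_{t+1}/\Lambda_{t+1}$, $|r_{t+1}-r_t|\le m_t/8$ and $|\Lambda_{t+1}-\Lambda_t|\le0.05$.
\end{lemma}

This lets us amortize the switching costs against $\Lambda_te_t$.

\begin{lemma}\label{lem:track}
We have $e_t\le r_t$ for all $t\le T$, and $\sum_{t=1}^{T-1}\psi_t\le\sum_{t=1}^Tr_t$.
\end{lemma}

The growth of the regularizer contributes $-4\sum_tr_{t+1}$ to the FTRL bound, which pays for both the lag and the switching. Appendix~\ref{app:upper} has the details.

\paragraph{Proof sketch of Theorem~\ref{thm:lower}}
It suffices to take $d=1$. The adversary runs its own FTRL reference. It fixes differentiable, strictly convex functions $\Omega_0,\dots,\Omega_T$ whose derivatives map $\R$ onto $\R$, and a compact interval $J$ containing $y_1=\argmin\Omega_0$. In round $t$ it plays $g_t=-z_t$ and updates the reference by
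\begin{equation}\label{eq:adv}
z_t=\begin{cases}+1,&y_t\ge x_t,\\-1,&y_t<x_t,\end{cases}\qquad\Omega_t'(y_{t+1})=S_t.
\end{equation}
Let $n$ be the first round with $y_{n+1}\notin J$, or $n=T$ if there is none. After round $n$ the adversary plays zero. Let $v$ be the point of $J$ nearest to $y_{n+1}$.

\begin{lemma}\label{lem:adv}
Let $D_t:=\Omega_t(y_t)-\Omega_t(y_{t+1})-\Omega_t'(y_{t+1})(y_t-y_{t+1})\ge0$. Against this adversary, every learner has
\[
\reg(v)\ge\Omega_n(v)-\Omega_0(y_1)+\sum_{t=1}^{n-1}(e_t+D_t+\psi_t)-\sum_{t=1}^{n}\big[\Omega_t(y_t)-\Omega_{t-1}(y_t)\big].
\]
\end{lemma}

In our applications the reference always moves away from $x_t$. The learner must then either let $e_t$ grow or pay to move. If the reference runs at twice the top speed, the first sum covers the second, up to a boundary term. Appendix~\ref{app:lower} completes the argument.

\paragraph{Remark}
The theorems also cover \emph{expected} regret against an oblivious adversary, after $\psi$ is replaced by its convex envelope $\bar\psi(\delta)=\inf\{\mathbb E\psi(X):X\ge0,\ \mathbb EX=\delta\}$. Indeed, the means of a randomized learner form a deterministic learner, whose $\bar\psi$-cost is at most the expected $\psi$-cost by Jensen's inequality. Conversely, the increments of a deterministic learner can be replaced by unbiased random multiples, whose expected $\psi$-cost is arbitrarily close to their $\bar\psi$-cost. For $p<1$ we have $\bar\psi=0$, so the polynomial price disappears under that weaker criterion.

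\subsection{Continuous-time derivation}

This subsection explains where \eqref{eq:ode} comes from. It is heuristic, and no proof relies on it.

\paragraph{Step 1: the cost of a learning rate}
A potential $V(t,S)$ has local learning rate $\Gamma=V''$. Following it in moves of length $\delta\ge\Gamma$ takes one move every $\delta/\Gamma$ rounds, with average lag $\delta/2$. The best cost per round is
\[
c(\Gamma)=\inf_{\delta\ge\Gamma}\Big\{\frac\delta2+\frac{\Gamma\psi(\delta)}{\delta}\Big\}.
\]
This suggests the equation $\partial_tV+c(V'')=0$. For the norm cost, $c(\Gamma)=(\frac12+\lambda)\Gamma$, and we get the backward heat equation of \cite{ZCP22c}.

\paragraph{Step 2: passing to the regularizer}
The Fenchel conjugate $\Omega$ of $V$ satisfies $\partial_t\Omega=c(1/\Omega'')$. Up to constants, $c(\Gamma)=r$ means $\Gamma=r/\Lambda(r)$. Substituting $\Omega\propto(T+t)\varphi$ gives \eqref{eq:ode}.

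\paragraph{Step 3: the three regimes}
In reversed time $\tau$, the learning rate solves $\partial_\tau\Gamma=(c(\Gamma))''$. Where a power cost dominates, this is the \emph{porous medium equation} with exponent $p$ if $p>1$, and the \emph{fast diffusion equation} with exponent $1/(2-p)$ if $p<1$. Comparator adaptivity asks how fast the data $\Gamma(T,\cdot)$ may grow without blow-up. The classical answers are Gaussian growth for the heat equation \cite{Wid44}, growth $|S|^{2/(p-1)}$ for the porous medium equation \cite{AC83}, and no restriction for fast diffusion \cite{HP85}. The corresponding regularizers grow like $U\sqrt{\log U}$, $U^{2p/(p+1)}$ and $U$, as in Corollary~\ref{cor:power}.

\section{OLO with superlinear switching cost}\label{sec:super}

Now let $\psi(\delta)=\lambda\delta^p$ with $\lambda>0$ and $p>1$. Here we can dispense with the horizon and find the exact constant. Define
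\[
\beta=\frac{2p}{p+1},\qquad A_p=(p+1)\Big(\frac{p+1}{2p(p-1)}\Big)^{\frac p{p+1}},\qquad B_p=\frac{4p^2}{(2p-1)(p-1)}.
\]
Given a hyperparameter $C>0$ and $a\ge0$, let $\zeta(a)$ solve $C\int_0^{\zeta}e^{v^2}dv=a$. Our regularizer is $\Omega_t=H_t+P_t+Q$, where
\[
H_t(a)=C\sqrt{3t}\,e^{\zeta(a)^2},\qquad P_t(a)=A_p(\lambda t)^{\frac1{p+1}}a^\beta,\qquad Q(a)=B_p\lambda^{\frac1p}a^{2-\frac1p}.
\]
The term $H_t$ is the conjugate of the potential of \cite{ZCP22b,ZCP22c} with diffusivity $3$. The term $P_t$ solves $\partial_tP=\lambda(P'')^{-p}$ exactly. The term $Q$ pays for the motion caused by the growth of the other two.

\begin{theorem}\label{thm:anytime}
Let $x_1=0$ and $x_{t+1}=\argmin_x\{\Omega_t(\|x\|)-\inner{S_t}{x}\}$. Then for all $T$ and $u\in\R^d$,
\[
\reg(u)\le\sqrt{3T}\Big[C+2\|u\|\Big(1+\sqrt{\log(1+\|u\|/C)}\Big)\Big]+A_p(\lambda T)^{\frac1{p+1}}\|u\|^\beta+B_p\lambda^{\frac1p}\|u\|^{2-\frac1p}.
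\]
\end{theorem}

The first term does not depend on $\lambda$, and the last does not depend on $T$. The middle term equals
\[
\min_{\eta>0}\Big\{\frac{p+1}{p-1}\cdot\frac{\|u\|^2}{2\eta}+\lambda T\eta^p\Big\}.
\]
For comparison, gradient descent with learning rate $\eta$ guarantees $\|u\|^2/(2\eta)+\lambda T\eta^p+\eta T/2$. The next theorem shows that the extra factor is necessary, even for a learner that knows $T$ and knows $\|u\|$ up to a large constant factor.

\begin{theorem}\label{thm:sharp}
For every $0<A<A_p$ there is $N>1$ with the following property. Let $U$ depend on $T$ in such a way that $b:=(\lambda T)^{1/(p+1)}U^{\beta-1}$ satisfies $b\to\infty$ and $b/T\to0$. Then for all large $T$ and every algorithm, there are an adversary and a comparator with $U/N\le\|u\|\le NU$ such that
\[
\reg(u)>A(\lambda T)^{\frac1{p+1}}\|u\|^\beta.
\]
\end{theorem}

For $b=T^{3/4}$, the first and last terms of Theorem~\ref{thm:anytime} are of lower order on this range of comparators. Hence $A_p$ is the optimal constant. For the squared cost, adaptivity multiplies the tuned gradient descent term by exactly $3^{2/3}$. The factor diverges as $p\downarrow1$, where the logarithm returns. Both theorems are proved in Appendix~\ref{app:super}.

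\section{Conclusion}

We determined the loss-regret trade-off of unconstrained OLO, up to absolute constants, under every increasing switching cost. The price of adaptivity is governed by an integral of the effective weight over scales. It is root-logarithmic when all scales contribute equally. For other powers, the switching term is set by the smallest scale or by the largest. Some questions remain.
\begin{itemize}
\item Algorithm~\ref{alg:main} needs the horizon. What is the optimal anytime guarantee for a general $\psi$?
\item Does the fast diffusion equation give the exact constant for $p<1$?
\item What replaces the divergence bounds of \cite{ZCP22c} for experts when the cost is nonlinear?
\end{itemize}

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:power}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:super} proves the results of Section~\ref{sec:super}.

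\section{Details on the upper bound}\label{app:upper}

\subsection{Basic lemmas}

\begin{lemma}\label{lem:Lambda}
For all $r>0$, $k\ge1$ and $\delta\ge0$:
\begin{enumerate}
\item[(a)] $1\le\Lambda(r)<\infty$.
\item[(b)] $\Lambda(r)/k\le\Lambda(kr)\le k\Lambda(r)$. Thus $\log\Lambda$ is $1$-Lipschitz in $\log r$, and $\Lambda(r)/r$ is decreasing.
\item[(c)] $\Lambda(r)\min\{\delta,r\}\le r+\psi(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow from \eqref{eq:Lambda} and the assumptions on $\psi$. For (b), every $0<\delta\le r$ gives $\Lambda(kr)\le(kr+\psi(\delta))/\delta\le k(r+\psi(\delta))/\delta$. Every $0<\delta\le kr$ gives $\Lambda(r)\le(r+\psi(\delta/k))/(\delta/k)\le k(kr+\psi(\delta))/\delta$. Take infima over $\delta$.
\end{proof}

Let $I(R):=\int_\eps^{\eps+R}\Lambda(w/T)\,dw/w$. The next lemma only uses that $\Lambda(r)/r$ is positive, continuous and decreasing.

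\begin{lemma}\label{lem:rho}
For $U>0$, equation \eqref{eq:rho} has a unique positive solution $\rho$. Let $k\ge1$ and $R>0$.
\begin{enumerate}
\item[(a)] If $R^2\le kU^2TI(R)$, then $R\le k\rho$.
\item[(b)] If $U^2TI(R)\le kR^2$, then $\rho\le kR$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand of $I$ is decreasing. So $j(R):=U^2TI(R)/R$ is continuous and decreasing, with a positive limit at zero. It has a unique fixed point $\rho$. In (a), if $R>\rho$, then $R\le kj(R)\le kj(\rho)=k\rho$. In (b), if $\rho>R$, then $\rho=j(\rho)\le j(R)\le kR$.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $h$ be $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $h'(0)=0$ and $h''$ positive and decreasing. Then the Hessian of $x\mapsto h(\|x\|)$ at $x\ne0$ has all eigenvalues at least $h''(\|x\|)$. Moreover, $h(a)-h(0)\le ah'(a)\le2[h(a)-h(0)]$.
\end{lemma}

\begin{proof}
With $a=\|x\|$, the eigenvalues are $h''(a)$ and $h'(a)/a$. All claims follow because $h'$ is increasing, concave and zero at the origin.
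\end{proof}

The function $\Lambda(r)/(Tr)$ is positive, decreasing and locally Lipschitz. So \eqref{eq:ode} has a unique solution on $[0,\infty)$. It increases to infinity and satisfies the hypotheses of Lemma~\ref{lem:radial}. Multiplying \eqref{eq:ode} by $\varphi'/\varphi$ and integrating gives
\begin{equation}\label{eq:first}
\varphi'(a)^2=\frac2T\int_{\varphi(0)}^{\varphi(a)}\Lambda(r)\frac{dr}r.
\end{equation}
Since $\Lambda\ge1$, we get $\varphi'\to\infty$. Hence $\Phi(x):=\varphi(\|x\|)$ is $C^2$, its gradient is a $C^1$ diffeomorphism of $\R^d$, and Algorithm~\ref{alg:main} is well defined.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\theta_t=S_t/(4(T+t))$, so that $\nabla\Phi(y_{t+1})=\theta_t$. For $t\le T$ we have $\|\theta_t\|\le1/8$ and
\[
\|\theta_t-\theta_{t-1}\|=\frac{\|g_t+4\theta_{t-1}\|}{4(T+t)}\le\frac3{8T}.
\]
For $s\in[0,1]$, define $y(s)$ by $\nabla\Phi(y(s))=(1-s)\theta_{t-1}+s\theta_t$. Write $r=\Phi(y(s))$ and $\Lambda=\Lambda(r)$. By Lemma~\ref{lem:radial} and \eqref{eq:ode},
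\[
\|\dot y\|\le\frac{3}{8T\varphi''}=\frac{3r}{8\Lambda},\qquad|\dot r|\le\frac{\|\dot y\|}8,\qquad\Big|\frac{d\log r}{ds}\Big|\le\frac3{64\Lambda}.
\]
Lemma~\ref{lem:Lambda}(b) gives $|\dot\Lambda|\le3/64$ almost everywhere, which proves the third claim. It also shows that $\log(r/\Lambda)$ varies by at most $6/64$ along the path. The first claim follows since $\frac38e^{6/64}<0.42$. The second holds because $\Phi$ is convex and its gradient has norm at most $1/8$ at both $y_t$ and $y_{t+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We use induction, starting from $e_1=0$. If the learner stays after round $t$, then $e_{t+1}<\delta_{t+1}\le r_{t+1}$. Suppose it moves. Line 4 gives $\delta_{t+1}\ge r_{t+1}/(2\Lambda_{t+1})$, which is at least $\frac98m_t$ by Lemma~\ref{lem:slow}. Hence
\[
e_{t+1}\le e_t+m_t-\delta_{t+1}\le r_t-m_t/8\le r_{t+1}.
\]
In both cases, $\|x_{t+1}-x_t\|=\|y_{t+1}-x_t\|-e_{t+1}\le e_t+m_t-e_{t+1}$. Line 4 also gives $\psi_t\le2\Lambda_{t+1}\|x_{t+1}-x_t\|$. By Lemma~\ref{lem:slow} and $e_t\le r_t$,
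\[
\psi_t\le2\Lambda_te_t-2\Lambda_{t+1}e_{t+1}+0.1\,r_t+0.84\,r_{t+1}.
\]
Sum over $t\le T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $F_t(x)=4(T+t)\Phi(x)-\inner{S_t}{x}$ is minimized at $y_{t+1}$. Therefore
\[
F_t(y_{t+1})\ge F_{t-1}(y_t)+4r_{t+1}+\inner{g_t}{y_{t+1}}.
\]
Summing, and using $F_0(y_1)=\eps$ and $F_T(y_{T+1})\le F_T(u)$, we obtain
\[
\sum_{t=1}^T\inner{g_t}{y_{t+1}-u}\le8T\Phi(u)-\eps-4\sum_{t=1}^Tr_{t+1}.
\]
By Lemmas~\ref{lem:slow} and~\ref{lem:track}, $\inner{g_t}{x_t-y_{t+1}}\le e_t+m_t\le r_t+r_{t+1}$, and the switching costs total at most $\sum_{t\le T}r_t$. Since $r_1=\varphi(0)\le r_{T+1}$, we have $\sum_{t\le T}r_t\le\sum_{t\le T}r_{t+1}$. Hence
\[
\reg(u)\le\eps+2R,\qquad R:=4T\Phi(u)-\eps.
\]
For $u=0$ this gives the loss budget, and therefore also the bound $\eps+\|u\|T$. For $U=\|u\|>0$, Lemma~\ref{lem:radial} gives $R\le4TU\varphi'(U)$. By \eqref{eq:first} and Lemma~\ref{lem:Lambda}(b),
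\[
R^2\le32\,U^2T\int_\eps^{\eps+R}\Lambda\Big(\frac w{4T}\Big)\frac{dw}w\le128\,U^2TI(R).
\]
Lemma~\ref{lem:rho}(a) yields $R\le128\rho(U)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}

For $p\le1$, the infimum in \eqref{eq:Lambda} is attained at $\delta=r$, so $\Lambda=1+\Lambda_2$ with $\Lambda_2(r)=\lambda r^{p-1}$. For the rate limit, $\Lambda=\max\{1,\Lambda_2\}$ with $\Lambda_2(r)=r/\nu$. For $p>1$, let $\Lambda_2(r)=\lambda^{1/p}r^{1-1/p}$. This is a weighted geometric mean of $r/\delta$ and $\lambda\delta^{p-1}$, so $\Lambda\ge\Lambda_2$. The choice $\delta=\min\{r,(r/\lambda)^{1/p}\}$ gives $\Lambda\le2\max\{1,\Lambda_2\}$.

In all cases $\max\{1,\Lambda_2\}\le\Lambda\le2(1+\Lambda_2)$. Let $\rho_1$ and $\rho_2$ solve \eqref{eq:rho} with the weights $1$ and $\Lambda_2$. Lemma~\ref{lem:rho}(a) at $R=\rho_i$ and Lemma~\ref{lem:rho}(b) at $R=\rho_1+\rho_2$ give
\[
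\max\{\rho_1,\rho_2\}\le\rho\le2(\rho_1+\rho_2).
\]
It remains to solve \eqref{eq:rho} for a weight $cr^q$ with $|q|\le1$.

If $q=0$, put $s=U\sqrt{cT}/\eps$ and $v=\rho/\eps$, so that $v^2=s^2\log(1+v)$. Then $v\le s^2$, which settles the case $s\le2$. For $s\ge2$ we also have $v\ge s$, by Lemma~\ref{lem:rho}(a). Hence $s\sqrt{\log(1+s)}\le v\le s\sqrt{2\log(1+s)}$.

If $q\ne0$, let $\hat I(R)=c(R/T)^q$ for $q>0$ and $\hat I(R)=c(\eps/T)^q$ for $q<0$. Direct integration shows that $I\le\hat I/|q|$ everywhere, and that $I(R)\ge\hat I(R)/2$ for $R\ge\eps$. Let $\hat\rho>0$ solve $\hat\rho^2=U^2T\hat I(\hat\rho)$. By Lemma~\ref{lem:rho}, $\rho\le\hat\rho/|q|$ and $\hat\rho\le\max\{\eps,2\rho\}$. Solving for $\hat\rho$ gives the stated terms.\qed

\section{Details on the lower bound}\label{app:lower}

If all gradients lie on one line through the origin, projecting the predictions onto that line preserves the losses and does not increase the switching costs. We therefore work with $d=1$.

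\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Let $F_t(x)=\Omega_t(x)-S_tx$. Then
\[
F_t(y_t)=F_{t-1}(y_t)+\Omega_t(y_t)-\Omega_{t-1}(y_t)-z_ty_t,\qquad F_t(y_{t+1})=F_t(y_t)-D_t.
\]
The point $v$ lies between $y_n$ and the minimizer $y_{n+1}$ of $F_n$, so $F_n(v)\le F_n(y_n)$. Chaining these relations gives
\[
\sum_{t=1}^nz_t(v-y_t)\ge\Omega_n(v)-\Omega_0(y_1)+\sum_{t=1}^{n-1}D_t-\sum_{t=1}^n\big[\Omega_t(y_t)-\Omega_{t-1}(y_t)\big].
\]
Finally, $g_t(x_t-v)=z_t(v-y_t)+e_t$ for $t\le n$, and all omitted terms of the regret are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u=U>0$, and let $R\ge\eps$ be the left side of the claim. We may assume $R<UT/20000$. The regret is affine in the comparator, so against every adversary
\begin{equation}\label{eq:w}
\reg(x)\le w(x):=\eps+R|x|/U\qquad\text{for all }x\in[0,U].
\end{equation}
The gradient sequences $(\pm1,0,\dots,0)$ show that $x_1\le\eps$ and $U-x_1\le R$. Hence $U\le2R$, and so $T>10^4$.

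\paragraph{Step 1: the reference}
For $x\in\R$ and $e\ge0$, define
\[
r(x)=\frac{10\,w(x)}T,\quad L(x)=\min\Big\{\Lambda(r(x)),\frac T{10}\Big\},\quad\Gamma(x)=\frac{2r(x)}{L(x)},\quad\chi(x,e)=L(x)\min\{e,r(x)\}.
\]
The function $r$ is $\frac1{2000}$-Lipschitz, $L\ge1$, and $\log L$ is $1$-Lipschitz in $\log r$. Also $\chi(x,e)\le w(x)$.

Fix any $y_1\in(0,U)$. Let $f''=1/\Gamma$ with $f(y_1)=f'(y_1)=0$. Since $\Gamma$ grows at most linearly, $f'$ maps $\R$ onto $\R$. Run the adversary \eqref{eq:adv} with
\[
J=[0,U],\qquad\Omega_t(x)=f(x)+\frac{2t}T\Big(\eps+\frac{Rx}U\Big).
\]
For $t\le n$, write $r_t=r(y_t)$, $\Gamma_t=\Gamma(y_t)$ and $\chi_t=\chi(y_t,e_t)$. Since $y_t\in J$, we have $\Omega_t(y_t)-\Omega_{t-1}(y_t)=r_t/5$.

\paragraph{Step 2: one move of the reference}
We have $f'(y_{t+1})-f'(y_t)=z_t-\mu$, where $\mu=2R/(UT)\le10^{-4}$. Join $y_t$ to $y_{t+1}$ by the path $f'(y(s))=f'(y_t)+z_ts$, for $0\le s\le1-z_t\mu$. Then $\dot y=z_t\Gamma(y)$. So almost everywhere, and for each fixed $e$,
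\[
\Big|\frac{d\log r}{ds}\Big|\le\frac1{1000L},\qquad\Big|\frac{d\chi(y(s),e)}{ds}\Big|\le\frac{2\chi}{1000L}\le\frac r{500}.
\]
In particular, $r$ and $\Gamma$ vary by a factor of at most $1.003$ along the path. With $m_t=|y_{t+1}-y_t|$, it follows that
\begin{equation}\label{eq:move}
m_t\ge0.98\,\Gamma_t,\qquad D_t=\int|y(s)-y_t|\,ds\ge0.49\,\Gamma_t,\qquad\chi(y_t,e)\le\chi(y_{t+1},e)+0.01\,r_t.
\end{equation}

\paragraph{Step 3: the learner's cost per round}
Let $t<n$. The reference moves away from $x_t$, so
\begin{equation}\label{eq:away}
e_t+m_t=|y_{t+1}-x_t|\le e_{t+1}+|x_{t+1}-x_t|.
\end{equation}
The function $\chi$ is increasing and subadditive in $e$. By \eqref{eq:move}, \eqref{eq:away} and Lemma~\ref{lem:Lambda}(c),
\[
\chi(y_t,e_t+m_t)\le\chi_{t+1}+1.01\,r_t+\psi_t.
\]
We also claim that
\[
e_t+D_t+\tfrac14\big[\chi(y_t,e_t+m_t)-\chi_t\big]\ge0.49\,r_t.
\]
If $e_t+\Gamma_t\le r_t$, the bracket is at least $0.98\,L(y_t)\Gamma_t=1.96\,r_t$. Otherwise the bracket is nonnegative and $e_t+D_t\ge0.49(e_t+\Gamma_t)\ge0.49\,r_t$. The two displays together give
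\[
e_t+D_t+\psi_t\ge\frac{r_t}5+\frac{\chi_t-\chi_{t+1}}4.
\]
Substitute this into Lemma~\ref{lem:adv}. Since $\chi_n\le w(y_n)\le1.003\,w(v)$ and $T>10^4$,
\[
\reg(v)\ge\Omega_n(v)-\frac{r_n}5-\frac{\chi_n}4\ge f(v)+\Big(\frac{2n}T-\frac12\Big)w(v).
\]
As $f\ge0$, \eqref{eq:w} forces $n<T$. Thus $v\in\{0,U\}$, and $f(v)<2w(v)$. We have shown that every $y_1\in(0,U)$ satisfies
\begin{equation}\label{eq:either}
\int_0^{y_1}\frac{x\,dx}{\Gamma(x)}<2\eps\qquad\text{or}\qquad\int_{y_1}^U\frac{(U-x)\,dx}{\Gamma(x)}<4R.
\end{equation}

\paragraph{Step 4: integrating over scales}
Let $y\le U$ be the largest point with $\int_0^yx\,dx/\Gamma\le2\eps$. Then $\int_y^U(U-x)\,dx/\Gamma\le4R$. This is trivial if $y=U$, and follows from \eqref{eq:either} otherwise.

Put $a=\eps U/R\le U$. On $[a/4,U/2]$ we have both $1\le4x/a$ and $1\le2(U-x)/U$. Hence
\[
\int_{a/4}^{U/2}\frac{dx}{\Gamma(x)}\le\frac4a\cdot2\eps+\frac2U\cdot4R=\frac{16R}U.
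\]
For $x\ge0$ we have $w(x+a/4)\le\frac54w(x)$, so $\Gamma(x+a/4)\le2\Gamma(x)$. The integral over $[0,a/4]$ is therefore at most $32R/U$. Since $1/\Gamma$ is decreasing on $[0,U]$, we conclude that $\int_0^Udx/\Gamma\le96R/U$.

Change variables from $x$ to $w$. Lemma~\ref{lem:Lambda}(b) gives $L\ge\frac1{10}\min\{\Lambda(w/T),T\}$, and so
\[
U^2T\int_\eps^{\eps+R}\min\{\Lambda(w/T),T\}\frac{dw}w\le19200\,R^2.
\]
Suppose $\Lambda(w_0/T)>T$ for some $w_0\in[\eps,\eps+R]$. Since $R\ge\eps$, this range contains an interval $[w_1,2w_1]$ that includes $w_0$, and $\Lambda(w/T)\ge T/2$ on it. The integral then exceeds $T/3$. This gives $R>UT/240$, contrary to our assumption. So the integral equals $I(R)$, and Lemma~\ref{lem:rho}(b) gives $\rho(U)\le19200R$.
\end{proof}

\section{Details on superlinear switching cost}\label{app:super}

\subsection{Proof of Theorem~\ref{thm:anytime}}

We allow real times $s$. For $s,a>0$, differentiation gives $H_s'=2\sqrt{3s}\,\zeta$ and
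\begin{equation}\label{eq:ident}
\partial_sH_s=\frac{H_s}{2s}=\frac3{H_s''},\qquad\partial_sP_s=\frac{P_s}{(p+1)s}=\frac{\lambda}{(P_s'')^p},\qquad Q''=4\Big(\frac\lambda a\Big)^{1/p}.
\end{equation}
Each of $H_s$, $P_s$ and $Q$ satisfies the hypotheses of Lemma~\ref{lem:radial}.

Interpolate $S_t$ linearly to $S(s)$. Let $y(s)$ be the minimizer of $\Omega_s(\|x\|)-\inner{S(s)}{x}$, and let $F(s)$ be the minimum. Both are continuous on $[0,T]$, with $F(0)=0$ and $x_t=y(t-1)$. Within a round, $S(s)$ either vanishes identically, in which case $y\equiv0$, or vanishes at most once. By the implicit function theorem, $y$ and $F$ are $C^1$ except at finitely many times.

\paragraph{Step 1: the speed of $y$}
We claim that
\begin{equation}\label{eq:speed}
\|\dot y\|+\lambda\|\dot y\|^p\le(\partial_s\Omega_s)(\|y\|).
\end{equation}
This is clear where $y\equiv0$. Otherwise put $a=\|y\|>0$ and $\mu=\partial_s\Omega_s'(a)$. Since $\Omega_s'(a)=\|S(s)\|\le s$, we have
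\[
\mu=\frac{H_s'}{2s}+\frac{P_s'}{(p+1)s}\le\frac12.
\]
Lemma~\ref{lem:radial} also gives $\mu a\le2(\partial_sH_s+\partial_sP_s)$. Differentiating the optimality condition for $y$, and using the Hessian bound of Lemma~\ref{lem:radial}, we get
\[
\|\dot y\|\le\frac{1+\mu}{H_s''+P_s''+Q''}.
\]
The right side is at most $3/(2H_s'')=\frac12\partial_sH_s$. It is also at most $\max\{1/P_s'',\ \mu/Q''\}$. By \eqref{eq:ident},
\[
\lambda\|\dot y\|^p\le\max\{\partial_sP_s,\ (\mu/4)^pa\}\le\max\{\partial_sP_s,\ \mu a/4\}\le\partial_sP_s+\tfrac12\partial_sH_s.
\]
Adding the two bounds proves \eqref{eq:speed}.

\paragraph{Step 2: the regret}
On $(t-1,t)$ we have $\dot F=(\partial_s\Omega_s)(\|y\|)+\inner{g_t}{y}$. For $s$ in this interval, $\inner{g_t}{x_t-y(s)}\le\int_{t-1}^t\|\dot y\|$. Jensen's inequality gives $\psi_t\le\lambda\int_{t-1}^t\|\dot y\|^p$. With \eqref{eq:speed}, these imply
\[
\inner{g_t}{x_t}+\psi_t\le F(t)-F(t-1).
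\]
Summing over $t$ and using $F(T)\le\Omega_T(\|u\|)-\inner{S_T}{u}$, we obtain $\reg(u)\le\Omega_T(\|u\|)$.

Finally, $H_T(a)\le H_T(0)+aH_T'(a)=\sqrt{3T}\,[C+2a\zeta(a)]$. If $\zeta(a)\ge1$, then $a/C\ge e^{(\zeta(a)-1)^2}$. So in all cases $\zeta(a)\le1+\sqrt{\log(1+a/C)}$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Step 1: the reference}
We perturb $P$ so that the adversary also wins when its reference leaves the range of comparators. Choose $\tau>0$ with $A_p\tau^{1/(p+1)}+2\tau<A_p-A$, and let $M=1/(\beta-1)$. For $s\in[0,1]$ and $x>0$, put
\[
\pi(s,x)=A_p(s+\tau)^{\frac1{p+1}}x^\beta,\qquad E(s,x)=\tau^{M+1}(s+\tau)^{-M}x^2,\qquad\omega=\pi+E-\ell.
\]
Here $\ell(x)=A_p\tau^{1/(p+1)}(\beta x-\beta+1)+\tau(2x-1)$ is the tangent to $(\pi+E)(0,\cdot)$ at $1$. Thus $\omega(0,\cdot)$ has minimum $0$ at $x=1$.

We have $\partial_s\pi=(\pi'')^{-p}$ and $p(\partial_s\pi/\pi'')E''=ME/(s+\tau)=-\partial_sE$. Convexity of $a\mapsto a^{-p}$ then gives
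\begin{equation}\label{eq:sub}
(\omega'')^{-p}\ge(\pi'')^{-p}-p(\pi'')^{-p-1}E''=\partial_s\omega.
\end{equation}

Since $\beta x-\beta+1\le x^\beta$ and $2x-1\le2x^\beta$, our choice of $\tau$ gives $\omega(1,x)>Ax^\beta$ for all $x>0$. Uniformly in $s$, the difference $\omega(s,x)-Ax^\beta$ tends to $-\ell(0)>0$ as $x\to0$. It tends to infinity as $x\to\infty$, because $\beta<2$. So there are $N>1$ and $\gamma>0$ such that, for $x\in[1/N,N]$,
\begin{equation}\label{eq:boundary}
\omega(s,x)\ge Ax^\beta+\gamma\qquad\text{whenever }s=1\text{ or }x\in\{1/N,N\}.
\end{equation}
Outside $[1/(2N),2N]$, replace $\omega(s,\cdot)$ by its second-order Taylor polynomial at the nearest endpoint. Then $\omega''$ lies between two positive constants on $[0,1]\times\R$. Run the adversary \eqref{eq:adv} with
\[
J=[U/N,NU],\qquad\Omega_t(x)=R\,\omega(t/T,x/U),\qquad R:=bU=(\lambda T)^{\frac1{p+1}}U^\beta.
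\]

\paragraph{Step 2: one move of the reference}
All estimates below are uniform over the learner and over $t\le n$. Let $\xi_t=y_t/U$ and $\kappa_t=\omega''(t/T,\xi_t)$. The update reads
\[
\omega'(t/T,\xi_{t+1})-\omega'(t/T,\xi_t)=\frac{z_t}b+O\Big(\frac1T\Big)=(1+o(1))\frac{z_t}b.
\]
Hence $|\xi_{t+1}-\xi_t|=O(1/b)$, and the reference moves in direction $z_t$ by
\[
m_t=(1+o(1))\Gamma_t,\qquad\Gamma_t:=\frac U{b\kappa_t}.
\]
In particular, \eqref{eq:away} holds. Since $b^{p+1}=\lambda TU^{p-1}$, we have $\lambda\Gamma_t^p=(R/T)\kappa_t^{-p}$. By \eqref{eq:sub},
\begin{equation}\label{eq:rent}
\Omega_t(y_t)-\Omega_{t-1}(y_t)\le\lambda\Gamma_t^p+o(R/T).
\end{equation}
The slope of $\psi$ at $\Gamma_t$ is $L_t:=p\lambda\Gamma_t^{p-1}=p(b^2/T)\kappa_t^{1-p}$. It satisfies $L_t\Gamma_t=O(R/T)$ and $|L_t-L_{t-1}|=O(b/T)=o(1)$.

\paragraph{Step 3: the learner's cost}
Let $t<n$ and $\bar e_t=\min\{e_t,U\}$. Convexity of $\psi$ and \eqref{eq:away} give
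\[
\psi_t\ge\lambda\Gamma_t^p+L_t\big(|x_{t+1}-x_t|-\Gamma_t\big),\qquad|x_{t+1}-x_t|\ge\min\{e_t+m_t,U\}-\bar e_{t+1}.
\]
If $e_t+m_t\le U$, the minimum equals $\bar e_t+m_t$. Otherwise it is at least $\bar e_t$, and for large $T$ we have $e_t\ge U/2$ and $L_tm_t=O(Ub/T)\le e_t/2$. In both cases,
\[
\frac{e_t}2+\psi_t\ge\lambda\Gamma_t^p-o(R/T)+L_t(\bar e_t-\bar e_{t+1}).
\]
For large $T$ we have $|L_t-L_{t-1}|\le1/2$. Summation by parts then gives
\[
\sum_{t<n}L_t(\bar e_t-\bar e_{t+1})\ge-\frac12\sum_{t<n}e_t-O(Ub^2/T),
\]
and $Ub^2/T=Rb/T=o(R)$. Therefore $\sum_{t<n}(e_t+\psi_t)\ge\sum_{t<n}\lambda\Gamma_t^p-o(R)$.

Lemma~\ref{lem:adv} and \eqref{eq:rent} now give $\reg(v)\ge\Omega_n(v)-o(R)$. Either $n=T$ or $v$ is an endpoint of $J$. So by \eqref{eq:boundary},
\[
\reg(v)\ge R\big[A(v/U)^\beta+\gamma-o(1)\big]>A(\lambda T)^{\frac1{p+1}}v^\beta
\]
for all large $T$.\qed

\end{document}
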